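# CONE-CONVEX PROGRAMMING: NICE CONES AND THE NUMBER OF VARIABLES

Claude

*Autonomous unpublished manuscript*

We determine the closed pointed convex cones $S\subset R^m$ for which every affinely constrained convex program in $n$ variables with finite value, once restricted to its minimal cone, has a Lagrange multiplier in the dual cone of $S$. We do the same for the absence of a duality gap. For $m\ge3$ these classes form a chain which decreases strictly until it reaches the nice cones at $n=m-2$. The facially exposed and the tangentially exposed cones are two of its members. Polynomial programs on $R^n$ give the same chain, whereas analytic constraints in two variables already detect every cone which is not nice. Applications concern sections of cones and Farkas' lemma.

## 1. INTRODUCTION

This paper is concerned with the convex program in $n$ variables

$$(P_g)\qquad \mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\},\tag{1}$$

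where $S\subset R^m$ is a closed pointed convex cone, $\Omega\subset R^n$ is convex, $p$ is convex, $g$ is $S$-convex and $\mu$ is finite. When $g$ is an affine map $A$, the program is denoted $(P_A)$.

Let $S^f$ be the minimal cone of the program, i.e. the smallest face of $S$ containing $-g(x)$ for every feasible $x$. Borwein and Wolkowicz (1981a) proved, with no constraint qualification, that

$$\mu=\inf\{p(x)+\lambda g(x): x\in F^f\},\qquad F^f=\Omega\cap g^{-1}(S^f-S^f),\tag{2}$$

for some $\lambda$ in the dual cone $(S^f)^+$. In (1981b, Corollary 1) they showed that $\lambda$ can be taken in the smaller cone $S^+$, for all programs with minimal cone $K$, if and only if

$$S^++K^\perp=K^+.\tag{3}$$

Their proof of necessity uses a program with $m$ variables. But a program may have very few variables and a large range space. We ask how many variables it must have before it can detect a failure of (3).

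A face satisfying (3) is now called *nice*, and so is a cone all of whose faces are nice. Polyhedral and semidefinite cones are nice, as are all amenable cones, see Lourenço et al. (2022). Pataki (2007) gave an exact criterion for Farkas' lemma over nice cones. In Pataki (2013) he proved that nice cones are facially exposed and conjectured the converse. Roshchina (2014) proved the converse in $R^3$ and disproved it in $R^4$. Roshchina and Tunçel (2019) introduced an intermediate property, tangential exposure, and separated it from both by examples in $R^4$.

Liu and Pataki (2018) certified the failure of (3) by pairs of facial reduction sequences, and graded these certificates by length. A much older result suggests that few variables might always suffice: by Mirkil (1957), if $S^++V^\perp$ is closed for all two dimensional subspaces $V$, then it is closed for all subspaces.

Call $S$ *$n$-nice* if (2) holds with some $\lambda\in S^+$ for every program $(P_A)$ in $n$ variables. Call it *$n$-stable* if, for each such program, $\mu$ is the supremum of the infima in (2) over $\lambda\in S^+$. In Section 3 we characterize both properties and obtain the chain

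$$\text{1-stable}\ \Leftarrow\ \text{1-nice}\ \Leftarrow\ \text{2-stable}\ \Leftarrow\ \text{2-nice}\ \Leftarrow\ \text{3-stable}\ \Leftarrow\cdots\Leftarrow\ \text{nice}.\tag{4}$$

Every $S$ is 1-stable, 1-nice means facially exposed, and 2-stable means tangentially exposed. Our main result, in Section 4, is that in $R^m$, $m\geq 3$, the first $2(m-2)$ classes are distinct, even for semialgebraic cones, and that the last of them consists of the nice cones. The separations of Roshchina and of Roshchina and Tunçel are the case $m=4$. It follows that every $R^m$, $m\ge3$, contains a cone which is not nice although all its proper linear sections are.

In Section 5 we show that nonlinear programs obey the same chain if they are polynomial with $\Omega=R^n$, or if $\mu$ is attained in the relative interior of $\Omega$. Without such an assumption the chain collapses: every face which is not nice yields an infinite duality gap for an analytic program in two variables. Finally, in Section 6, we show that Pataki's criterion is exact for all matrices with $n+1$ columns if and only if $S$ is $n$-nice.

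## 2. PRELIMINARIES

Throughout, $n\ge1$ and $S$ is a closed convex cone with $S\cap-S=\{0\}$. The functions $p$ and $g$ are continuous on $\Omega$, and $S$-convexity means that $tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in S$ for $x,y\in\Omega$ and $0\le t\le1$. A *program* always has finite value, and $F$ is its feasible set.

We write $\lambda y$ for the inner product, $C^+=\{\lambda:\lambda y\ge0\text{ for all }y\in C\}$ and $C^\perp=C^+\cap-C^+$. A *face* of a convex cone $C$ is a convex subcone $E$ such that $x,y\in C$ and $x+y\in E$ imply $x,y\in E$. It is *exposed* if $E=C\cap w^\perp$ for some $w\in C^+$. For standard facts on relative interiors (ri), separation and conjugates we refer to Rockafellar (1970).

We start from the following result, see Borwein and Wolkowicz (1981a, Theorem 4.1) and (1981b, Section 2).

**THEOREM 1:** *The set $F^f$ is convex, some $\hat x\in F$ satisfies $g(\hat x)\in-\operatorname{ri}S^f$, and (2) holds for some $\lambda\in(S^f)^+$.* □

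**Definition 1:** (i) A program is *regular* if (2) holds for some $\lambda\in S^+$. It is *stable* if

$$\mu=\sup_{\lambda\in S^+}\ \inf\{p(x)+\lambda g(x):x\in F^f\}.\tag{5}$$

(ii) A face $K$ of $S$ is *$n$-nice* (resp. *$n$-stable*) if every program $(P_A)$ in at most $n$ variables with $S^f=K$ is regular (resp. stable). The cone $S$ has either property if all its faces have it.

The inequality $\ge$ in (5) always holds. To explain the terminology, put

$$\mu^f(\varepsilon)=\inf\{p(x):g(x)-\varepsilon\in-S,\ x\in F^f\}.$$

By conjugate duality, a program is stable exactly when $\mu^f$ is lower semicontinuous at $0$. It is regular exactly when some $\lambda$ satisfies $\mu-\mu^f(\varepsilon)\le\lambda\varepsilon$ for all $\varepsilon$. The sensitivity theorem of Borwein and Wolkowicz (1981b, Theorem 5) gives this estimate for $\varepsilon\in S^f-S$.

For a face $K$ of $S$ we set

$$Y=K-K,\qquad K^*=K^+\cap Y,\qquad Q_K=\pi_Y(S^+),$$

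where $\pi_Y$ is the orthogonal projection on $Y$. Since $K=S\cap Y$, the convex cone $Q_K$ is dense in $K^*$. Condition (3) says that $Q_K=K^*$. If $S^f=K$, the Lagrangian on $F^f$ depends only on $\pi_Y\lambda$. We may therefore use $K^*$ and $Q_K$ in place of $K^+$ and $S^+$ in (2) and (5).

The faces $\{0\}$ and $S$ are nice, and so is every face which is a ray, because $S$ is pointed. The case $K=\{0\}$ is trivial in all the proofs below. Otherwise we choose $e\in\operatorname{ri}K$ and let

$$B=\{\lambda\in K^*:\lambda e=1\},$$

a compact base of $K^*$.

**Definition 2:** The *degree* of a face $E$ of a closed convex cone $C$ is the least $d$ for which there is a chain

$$C=E_0\supset E_1\supset\dots\supset E_d=E,\qquad E_i=E_{i-1}\cap w_i^\perp,\quad w_i\in E_{i-1}^+.\tag{6}$$

This is the singularity degree of a face studied by Wang and Wolkowicz (2022). It is at most $\dim C-\dim E$, since each proper face lies in a proper exposed face. The $w_i$ can be taken in $C-C$. In particular, when $C=K^*$ we take $w_i\in Y$, and then $w_1\in K$.

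We need two lemmas. The first is the facial reduction argument of Borwein and Wolkowicz (1981c).

**LEMMA 1:** *If $W$ is a subspace of $Y$, then $K^*$ has a face $E$ of degree at most $\dim W$ such that $K^*\cap W^\perp\subset E$ and $W^\perp\cap\operatorname{ri}E\ne\emptyset$.*

**PROOF:** Start with $E_0=K^*$. If $W^\perp$ misses $\operatorname{ri}E_{i-1}$, separation gives $w_i\in W$ which is nonnegative and not identically zero on $E_{i-1}$. Put $E_i=E_{i-1}\cap w_i^\perp$. As $w_1,\dots,w_{i-1}$ vanish on $E_{i-1}$, the $w_i$ are linearly independent. So there are at most $\dim W$ steps. □

**LEMMA 2:** *Let $b,w_1,\dots,w_k\in Y$, let $W=\operatorname{span}\{w_i\}$, and suppose that $B\cap W^\perp\ne\emptyset$. Then*

$$\mu=\inf\Big\{y:\ b+ye+\sum_{i=1}^k x_iw_i\in S,\ (x,y)\in R^{k+1}\Big\}\tag{7}$$

*is a program with $S^f=K$, $F^f=R^{k+1}$ and $\mu=\max\{-\lambda b:\lambda\in B\cap W^\perp\}$. For $\lambda\in K^*$, the infimum of its Lagrangian is $-\lambda b$ if $\lambda\in B\cap W^\perp$, and $-\infty$ otherwise.*

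**PROOF:** The constraint takes values in $Y$, and $b+ye\in\operatorname{ri}K$ for large $y$. This identifies $S^f$ and $F^f$. The Lagrangian is $y(1-\lambda e)-\lambda b-\sum x_i\lambda w_i$, which gives the last statement and shows that $\mu$ is finite. Theorem 1 gives its value. □

## 3. LAGRANGE MULTIPLIERS AND STABILITY FOR $(P_A)$

We first treat multipliers. With the bound on the degree removed, condition (iii) below is the characterization of nice faces in Pataki (2013, Theorem 2 and Remark 2).

**THEOREM 2:** *For a face $K$ of $S$ the following are equivalent:*

*i) $K$ is $n$-nice.*

*ii) $S^++V^\perp=K^++V^\perp$ for every subspace $V\subset Y$ which meets $\operatorname{ri}K$ and has dimension at most $n+1$.*

*iii) Every nonzero face of $K^*$ of degree at most $n$ contains a nonzero point of $Q_K$.*

**PROOF:** Assume (i), and let $E$ be a face as in (iii). Padding (6) with zero vectors, we write $E=K^*\cap\{w_1,\dots,w_n\}^\perp$ with $w_1\in K$. Form (7) with $b=w_1$ and the $n-1$ vectors $w_2,\dots,w_n$. By Lemma 2 its value is $0$, and its multipliers in $K^*$ are the points of $B\cap E$. One of them lies in $Q_K$. This proves (iii).

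Assume (iii), let $V$ be as in (ii), and choose $e\in V\cap\operatorname{ri}K$. The cone $\pi_VK^*$ has the compact base $\pi_VB$, so it is closed and generated by its extreme rays. Each extreme ray $\rho$ has degree at most $\dim V-1\le n$ in $\pi_VK^*$. Using the same vectors $w_i\in V$ in (6), we see that $K^*\cap\pi_V^{-1}(\rho)$ is a nonzero face of $K^*$ of degree at most $n$. It contains a nonzero $\lambda\in Q_K$. Since $\lambda e>0$, the vector $\pi_V\lambda$ generates $\rho$. Hence $\pi_VQ_K=\pi_VK^*$, which is (ii).

Assume (ii), and consider a program $(P_A)$ in at most $n$ variables with $S^f=K$. The span $V$ of $A(F^f)$ lies in $Y$, has dimension at most $n+1$ and contains $-A\hat x\in\operatorname{ri}K$. So the multiplier given by Theorem 1 agrees on $V$ with a point of $S^+$, which also satisfies (2). □

Stability has a similar description, and also a purely primal one.

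**THEOREM 3:** *For a face $K$ of $S$ the following are equivalent:*

*i) $K$ is $n$-stable.*

*ii) For every subspace $W\subset Y$ of dimension at most $n-1$,*

$$\overline{S+W}\cap Y=\overline{K+W}.\tag{8}$$

*iii) $Q_K$ contains the relative interior of every face of $K^*$ of degree at most $n-1$.*

**PROOF:** Since $W\subset Y$, we have $\pi_Y(S^+\cap W^\perp)=Q_K\cap W^\perp$. Taking dual cones within $Y$ shows that (8) is equivalent to

$$\overline{Q_K\cap W^\perp}=K^*\cap W^\perp.\tag{9}$$

Suppose that (9) fails for some $W$ with $\dim W\le n-1$. By separation there are $b\in Y$ and $\lambda_0\in B\cap W^\perp$ such that $\lambda_0b<0\le\lambda b$ for all $\lambda\in Q_K\cap W^\perp$. Form (7) with a basis of $W$. By Lemma 2, $\mu>0$ while the supremum in (5) is at most $0$. Thus (i) implies (ii).

Assume (ii), and let $\lambda_0\in K^*$ be a multiplier for a program $(P_A)$ in at most $n$ variables with $S^f=K$. The subspace

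$$U=\operatorname{span}\{Ax-A\hat x:x\in F^f\}\subset Y$$

has dimension at most $n$. If $\lambda_0\in U^\perp$, then $\lambda_0Ax=\lambda_0A\hat x\le0$ on $F^f$, and (2) holds with $\lambda=0$. Otherwise $W=U\cap\lambda_0^\perp$ is a hyperplane of $U$, and (9) gives $\lambda_k\in Q_K\cap W^\perp$ tending to $\lambda_0$. As functionals on $U$, we have $\lambda_k=c_k\lambda_0$ with $c_k\to1$. For large $k$ and all $x\in F^f$,

$$p(x)+c_k^{-1}\lambda_kAx=p(x)+\lambda_0Ax+(c_k^{-1}\lambda_k-\lambda_0)A\hat x.$$

The last term is independent of $x$ and tends to $0$. This proves (5), and so (i).

A face of degree at most $n-1$ has the form $K^*\cap W^\perp$ with $\dim W\le n-1$, and a dense convex subset of it contains its relative interior. So (ii) implies (iii). Conversely, assume (iii) and let $\dim W\le n-1$. For the face $E$ of Lemma 1, the set $W^\perp\cap\operatorname{ri}E$ lies in $Q_K$ and is dense in $W^\perp\cap E=K^*\cap W^\perp$. This gives (9). □

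Only programs of the form (7) were needed for necessity. Thus the classes do not change if $\Omega$ is required to be polyhedral, or even all of $R^n$, and $p$ to be linear.

Recall that $S$ is *facially exposed* if all its faces are exposed. The tangent cone of $S$ at $w\in S$ is $\overline{S+Rw}$. Hence $S$ is *tangentially exposed*, in the sense of Roshchina and Tunçel (2019), when (8) holds for every face $K$ and every $W=Rw$ with $w\in K$.

**COROLLARY 1:** *i) The implications (4) hold for each face, and every face is 1-stable.*

*ii) $S$ is 1-nice if and only if it is facially exposed. It is 2-stable if and only if it is tangentially exposed.*

*iii) An $n$-nice face $K$ is nice if all extreme rays of $K^*$ have degree at most $n$. In particular, an $n$-nice cone of dimension at most $n+2$ is nice.*

**PROOF:** (i) Nice faces are $n$-nice, and regular programs are stable. Theorem 3(iii) for $n+1$ implies Theorem 2(iii) for $n$. For $n=1$, (8) only says that $S\cap Y=K$.

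(ii) The faces of $K^*$ of degree at most one are the sets $K^*\cap w^\perp$, $w\in K$. The second claim therefore follows from Theorem 3 and the equivalence of (8) and (9).

Such a face is nonzero exactly when $w\notin\operatorname{ri}K$. So $S$ is 1-nice if and only if, for each face $K$ and each $w\in K\setminus\operatorname{ri}K$, some $\lambda\in S^+$ vanishes at $w$ but not on all of $K$. If $S$ is facially exposed, take $\lambda$ exposing the smallest face which contains $w$. Conversely, let $S$ be 1-nice, let $G$ be a face, let $w\in\operatorname{ri}G$, and let $K$ be the smallest exposed face containing $G$. Every $\lambda\in S^+$ which vanishes at $w$ vanishes on $K$. Hence $w\in\operatorname{ri}K$ and $G=K$.

(iii) By Theorem 2, $Q_K$ contains every extreme ray of $K^*$, so it equals $K^*$. These rays have degree at most $\dim K-1$, and a proper face of $S$ has dimension at most $\dim S-1$. □

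For $n=1$, part (iii) recovers Pataki (2013, Theorem 3(2)) and the three dimensional theorem of Roshchina (2014).

## 4. CONES WHICH SEPARATE THE CLASSES

We now show that no step of (4) can be reversed. The idea is to prescribe $K$ and $Q_K$ and then build $S$. Klee (1959) realized convex $F_\sigma$ sets as projections of closed convex sets. Here we must also control the remaining faces.

**LEMMA 3:** *Let $K\subset R^r$ be a closed pointed convex cone with interior, and let $B$ be the base of $K^+$ determined by $e\in\operatorname{int}K$. Let $Q$ be a convex cone containing $0$, with $\operatorname{int}K^+\subset Q\subset K^+$. Suppose that $Q\cap B=\{\lambda\in B:c(\lambda)<\infty\}$ for a lower semicontinuous $c:B\to[0,\infty]$.*

*Then there is a closed pointed convex cone $S\subset R^{r+1}$ which has $K$, identified with $K\times\{0\}$, as a face with $Q_K=Q$. Every proper face of $S$ is a ray or a face of $K$. If $K$ and $c$ are semialgebraic, so is $S$.*

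**PROOF:** Put $c=\infty$ outside $B$, and define

$$f(x)=c^*(-x)=\sup\{-\lambda x-c(\lambda):\lambda\in B\},\qquad D_0=\{x:f(x)\le0\}.$$

The function $f$ is finite and convex, and $f(x+te)=f(x)-t$. So $D_0$ is a nonempty closed convex set. Its recession cone is $Q^+=K$.

We claim that the linear functionals bounded below on $D_0$ are exactly the points of $Q$. Those of $Q$ clearly are bounded below. Conversely, a nonzero $\lambda$ which is bounded below on $D_0$ lies in $K^+$, and we may assume that $\lambda\in B$. Let $\lambda\ge-\tau$ on $D_0$. Since $x+f(x)e\in D_0$, we get $\lambda x+f(x)\ge-\tau$ for all $x$, i.e. $c^{**}(\lambda)\le\tau$. Thus $(\lambda,\tau)$ lies in the closed convex hull of the epigraph of $c$. By Carathéodory's theorem it is a limit of convex combinations

$$\sum_{i=1}^{r+2}\theta_{ik}(\lambda_{ik},\tau_{ik}),\qquad \lambda_{ik}\in B,\quad \tau_{ik}\ge c(\lambda_{ik})\ge0.$$

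Pass to a subsequence on which $\theta_{ik}\to\theta_i$ and $\lambda_{ik}\to\lambda_i$. If $\theta_i>0$, then $\tau_{ik}$ is bounded, and so $c(\lambda_i)<\infty$. Hence $\lambda=\sum\theta_i\lambda_i\in Q$, as claimed.

Next we make $D_0$ strictly convex. Choose a basis $\phi_1,\dots,\phi_r$ of $R^r$ in $\operatorname{int}K^+$, and let

$$h(x)=\sum_{i=1}^r\Big(\sqrt{1+(\phi_ix)^2}-\phi_ix\Big),\qquad D=\{x:f(x)+h(x)\le0\}.$$

The function $h$ is positive and strictly convex. Each $\phi_i$ is bounded below on $D_0$, so $h$ has an upper bound $M$ there. It follows that $D_0+Me\subset D\subset D_0$. Therefore $D$ has recession cone $K$, and the claim holds for $D$ too. Moreover, the midpoint of two distinct points of $D$ is interior to $D$.

Now set

$$S=\{t(x,1):t>0,\ x\in D\}\cup(K\times\{0\}).$$

This is the closed convex cone generated by $D\times\{1\}$, see Rockafellar (1970, Theorem 8.2). It is pointed and has $K$ as a face. Also $(\lambda,\tau)\in S^+$ if and only if $\lambda\ge-\tau$ on $D$, so $Q_K=Q$.

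A face $G$ not contained in $K$ contains a point $(x,1)$. If it contains two such points, it meets $\operatorname{int}S$ and equals $S$. Otherwise it contains no nonzero point $(y,0)$, as it would then contain $(x+y,1)$, and so it is a ray. Finally, each step preserves semialgebraicity, by the Tarski–Seidenberg theorem. □

**THEOREM 4:** *i) For each $n\ge1$ there is a closed pointed semialgebraic convex cone in $R^{n+2}$ which is $n$-stable but not $n$-nice.*

*ii) For each $n\ge2$ there is such a cone in $R^{n+2}$ which is $(n-1)$-nice but not $n$-stable.*

**PROOF:** Let $K\subset R^{n+1}$ be the convex cone generated by the vectors $v(t)=(1,t,\dots,t^n)$, $0\le t\le1$. It is closed and pointed and has interior. Its dual $K^+$ consists of the polynomials $q(t)=\sum_{j=0}^nq_jt^j$ which are nonnegative on $[0,1]$. Put

$$E_i=\{q\in K^+:t^i\text{ divides }q\},\qquad i=0,\dots,n.$$

We first show that

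$$E_0,\dots,E_n\text{ are the only faces of }K^+\text{ containing }t^n,\text{ and }E_i\text{ has degree }i.\tag{10}$$

For $i<n$, the coefficient $q_i$ exposes $E_{i+1}$ in $E_i$. Conversely, let a linear functional $\ell$ be nonnegative on $E_i$, with $\ell(t^n)=0$. For $i<j\le n$ and $0<\delta\le1$ we have

$$0\le t^j\le\delta t^i+\delta^{-n}t^n\qquad\text{on }[0,1],$$

as is seen by treating $t\le\delta$ and $t\ge\delta$ separately. Hence $0\le\ell(t^j)\le\delta\,\ell(t^i)$, and so $\ell(t^j)=0$. Thus $\ell$ is a multiple of $q_i$ on $E_i$. Each step of a chain (6) ending in a face which contains $t^n$ therefore stays at $E_i$ or passes to $E_{i+1}$. This proves (10).

Take $k=n$ for part (i) and $k=n-1$ for part (ii), and define

$$Q=\{q\in K^+:\ q\notin E_k\ \text{ or }\ q_n\le0\}.\tag{11}$$

Since $E_k$ is a proper face, $Q$ is a convex cone containing $\operatorname{int}K^+$. The function

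$$c(q)=\inf\{\tau\ge0:\ q_n\le\tau(|q_0|+\dots+|q_{k-1}|)\},\qquad q\in B,$$

is semialgebraic, has closed level sets and is finite exactly on $Q\cap B$. Let $S\subset R^{n+2}$ be the cone given by Lemma 3.

Every face of $S$ other than $K$ is nice. It suffices to check this for a nonzero proper face $G$ of $K$. Some nonzero $q\in K^+$ vanishes on $G$, so $G$ is generated by vectors $v(z)$, where $z$ runs over a finite set $Z\subset[0,1]$ of zeros of $q$. Put $a_0(t)=t$, $a_1(t)=1-t$ and $a_z(t)=(t-z)^2$ for $0<z<1$. The product of the $a_z$, $z\in Z$, divides $q$. Hence

$$u_z=\prod_{z'\in Z\setminus\{z\}}a_{z'}$$

is nonnegative on $[0,1]$ and has no term in $t^n$, so it belongs to $Q$. It is positive at $z$ and zero on the rest of $Z$. Any functional which is nonnegative on $G$ thus agrees on $G$ with a nonnegative combination of the $u_z$, and so with a point of $S^+$. This is (3) for $G$.

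It remains to examine $K$. If $k=n$, then $Q=K^+\setminus\operatorname{ri}E_n$. So $Q$ contains the relative interior of every face except $E_n$, and no nonzero point of $E_n$. By (10) and Theorems 2 and 3, $K$ is $n$-stable but not $n$-nice.

If $k=n-1$, then $t^{n-1}+t^n$ lies in $\operatorname{ri}E_{n-1}$ but not in $Q$. So $K$ is not $n$-stable. Now let $E$ be a nonzero face of degree at most $n-1$. Either $E\subset Q$, or $E$ contains some $\alpha t^{n-1}+\beta t^n$ with $\alpha\ge0$ and $\beta>0$. In the second case $t^n\in E$. Then (10) gives $E=E_i$ with $i\le n-1$, and so $t^{n-1}\in E\cap Q$. By Theorem 2, $K$ is $(n-1)$-nice. □

**COROLLARY 2:** *Let $m\ge3$. Among closed pointed convex cones in $R^m$, the first $2(m-2)$ classes in (4) are distinct, and the last of these is the class of nice cones. Moreover, there is a semialgebraic such cone $S$ which is not nice, although $S\cap H$ is nice for every proper subspace $H$.*

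**PROOF:** The cones $Q_K$ do not depend on the ambient space. So the first statement follows from Theorem 4 and Corollary 1(iii).

For the second, take $S$ from Theorem 4(i) with $n=m-2$. If $n=1$, the proper sections are polyhedral. If $n\ge2$, then $S$ is $(n-1)$-nice. Let $G$ be a proper face of $S\cap H$, let $V=G-G$, and let $K'$ be the smallest face of $S$ containing $G$. Then $\dim V\le n$, the subspace $V\subset K'-K'$ meets $\operatorname{ri}K'$, and $G=K'\cap V$. Hence

$$G^+=(K')^++V^\perp=S^++V^\perp\subset(S\cap H)^++G^\perp\subset G^+,$$

where the second equality is Theorem 2(ii). □

**Remark 1.** The bound on degrees in Corollary 1(iii) is exact for every $K$. Suppose that $\lambda_0\in B$ spans an extreme ray of $K^*$ of degree greater than $n$. Remove its nonzero points from $K^*$ and apply Lemma 3 in $Y$, with $c(\lambda)=1/\|\lambda-\lambda_0\|$. In the resulting cone, $K$ is an $(n+1)$-stable face which is not nice.

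**Remark 2.** The certificate of Liu and Pataki (2018, Theorem 4(1)) that a point $\lambda_0\in K^*$ lies outside $Q_K$ is a sequence $a_1,\dots,a_{k+1}$ in $Y$. If $W$ is the span of the first $k$ vectors, it satisfies $\lambda_0\in W^\perp$, $\lambda_0a_{k+1}=-1$ and $a_{k+1}\in(S^+\cap W^\perp)^+$. So (9) fails for $W$. For the cone in $R^m$ given by Theorem 4(i), every such certificate therefore has at least $m-1$ vectors.

## 5. NONLINEAR CONSTRAINT FUNCTIONS

We first give three cases in which $(P_g)$ behaves like $(P_A)$. The proof replaces $g$ by a suitable affine minorant, in the manner of the vector valued subgradients of Zowe (1974).

**THEOREM 5:** *Let $(P_g)$ be a program in $n$ variables whose minimal cone $K$ is $n$-nice (resp. $n$-stable). Then it is regular (resp. stable) in each of the following cases:*

*i) $\mu$ is attained at a feasible point in $\operatorname{ri}\Omega$.*

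*ii) $\Omega=R^n$, and $p$ and $g$ are polynomial.*

*iii) $n=1$.*

**PROOF:** Let $\lambda_0\in K^*$ satisfy (2). Since $F^f$ is convex and $S\cap Y=K$, the map $g$ is $K$-convex on $F^f$. We first reduce to the case in which

$$p(a)+\lambda_0g(a)=\mu\qquad\text{for some }a\in F^f\cap\operatorname{ri}\Omega.\tag{12}$$

In case (i) the optimal point satisfies (12), because $\mu\le p(a)+\lambda_0g(a)\le p(a)=\mu$.

In case (ii), $F^f$ is convex and is the zero set of a family of polynomials, so it is an affine subspace. A convex polynomial which is bounded below on such a subspace attains its infimum there, see Belousov and Klatte (2002).

In case (iii), if $p\ge\mu$ on $F^f$, then $\lambda=0$ is a multiplier and we are done. Otherwise $p(x_1)<\mu$ for some $x_1\in F^f$, say with $x_1>\hat x$. Let $a$ be the largest feasible point of $[\hat x,x_1]$. Then $a<x_1$. Also $a>\hat x$, since $g(\hat x)\in-\operatorname{ri}K$ and $g(F^f)\subset Y$. Every feasible $x$ satisfies $x\le a$. As $p(x_1)<p(a)$, convexity gives $p(x)\ge p(a)$. Thus case (i) applies.

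Now assume (12). Since $S^+$ spans $R^m$, the components of $g$ are differences of convex functions. So $p$ and $g$ are Lipschitz on a compact convex neighbourhood $N\subset\operatorname{ri}\Omega$ of $a$, relative to $\Omega$. We work in the affine hull of $F^f$, where $C=F^f\cap N$ is compact and has interior. Let $J$ be the convex hull of all limits of $(\nabla p(x_k),\nabla g(x_k))$, where $x_k\to a$ through points of $\operatorname{int}C$ at which both derivatives exist. The set $J$ is compact. Passing to limits and convex combinations in the gradient inequalities, we get

$$p(x)\ge p(a)+\xi(x-a),\qquad g(x)-g(a)-L(x-a)\in K\tag{13}$$

for all $(\xi,L)\in J$ and $x\in F^f$.

Let $f=p+\lambda_0g$ on $C$ and $f=\infty$ elsewhere. By Rockafellar (1970, Theorem 25.6), $\partial f(a)$ is the sum of the normal cone to $C$ at $a$ and the closed convex hull of the limits of gradients of $f$. Now $\nabla f$ is continuous on the set where it exists (ibid., Theorem 25.5), and $p$ and $g$ are differentiable almost everywhere in $C$. So each such limit has the form $\xi+\lambda_0L$ with $(\xi,L)\in J$. Since $0\in\partial f(a)$, some $(\xi,L)\in J$ satisfies $(\xi+\lambda_0L)(x-a)\ge0$ on $C$, and hence on $F^f$. With $Ax=g(a)+L(x-a)$, (12) and (13) yield

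$$p(x)+\lambda_0Ax\ge\mu,\qquad g(x)-Ax\in K\qquad\text{for all }x\in F^f.\tag{14}$$

Consider the affine program $\inf\{p(x):Ax\in-S,\ x\in F^f\}$. By (14), $A(F^f)\subset Y$ and $-A\hat x\in\operatorname{ri}K$, so its minimal cone is $K$ and its restricted set is again $F^f$. Its feasible set contains $F$, and (14) then shows that its value is $\mu$. It is regular (resp. stable) by hypothesis. Since $\lambda g\ge\lambda A$ on $F^f$ for all $\lambda\in S^+$, so is $(P_g)$. □

Unattained infima change the picture completely. A single convex curve can single out any extreme ray of $K^*$, whatever its degree. The vectors $s_j$ below are approximate peaking functions of the kind used in Choquet theory, see Phelps (1966).

**THEOREM 6:** *Let $K$ be a face of $S$ which is not nice. Then there is a program $(P_g)$ with $\Omega=F^f=R^2$, $S^f=K$, $p$ linear and $g$ real analytic, whose Lagrangian is unbounded below for every $\lambda\in S^+$. Moreover, $\mu^f(\varepsilon)=-\infty$ for all $\varepsilon\in\operatorname{ri}S$.*

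**PROOF:** The set $Q_K\cap B$ is a nonempty proper convex subset of $B$, so it omits an extreme point $\lambda_0$ of $B$. Let $\delta>0$ be the largest distance from $\lambda_0$ to a point of $B$, and put

$$B_j=\operatorname{conv}\{\lambda\in B:\|\lambda-\lambda_0\|\ge\delta/j\},\qquad j=1,2,\dots.$$

Each $B_j$ is nonempty and compact, and omits $\lambda_0$. As $\lambda_0$ spans an extreme ray of $K^*$, the point $2^j\lambda_0$ lies outside the closed convex set $B_j+K^*$. Separation in $Y$ gives $s_j$ with

$$2^j\lambda_0s_j<\inf\{\lambda s_j:\lambda\in B_j+K^*\}.$$

The infimum is finite, so $s_j\in K$, and then the infimum is positive. After scaling,

$$\lambda_0s_j<2^{-j},\qquad \lambda s_j\ge1\ \text{ for all }\lambda\in B_j.\tag{15}$$

Let $\alpha_j=2^{-j}/(1+\|s_j\|)$, and define

$$\gamma(x)=\sum_{j=1}^\infty\big(\exp(-\alpha_jx)-1\big)s_j.$$

The series converges uniformly on bounded sets of complex $x$. Thus $\gamma$ is analytic, and it is $K$-convex on $R$. By monotone convergence, $\inf_x\lambda\gamma(x)=-\sum_j\lambda s_j$ for $\lambda\in B$. By (15), this is at least $-1$ for $\lambda=\lambda_0$, and is $-\infty$ for every other $\lambda\in B$.

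Take $p(x,y)=y$ and $g(x,y)=\gamma(x)-ye$. Since $g(R^2)\subset Y$ and $g(0,1)=-e$, we have $S^f=K$ and $F^f=R^2$. For $\lambda\in K^*$, the Lagrangian $y(1-\lambda e)+\lambda\gamma(x)$ is bounded below exactly when $\lambda=\lambda_0$. Hence $\mu$ is finite. Since $\lambda_0\notin Q_K$, the Lagrangian is unbounded below for all $\lambda\in S^+$.

If $\varepsilon\in\operatorname{ri}S$, the constraint function $g-\varepsilon$ takes values in $S-S$ and has minimal cone $S$. Were $\mu^f(\varepsilon)$ finite, Theorem 1 would give $\lambda\in S^+$ with $p+\lambda g$ bounded below, which is impossible. □

**COROLLARY 3:** *All programs $(P_g)$ in one variable are stable, and they are all regular if and only if $S$ is facially exposed. For each $n\ge2$, all programs $(P_g)$ in $n$ variables are regular if and only if they are all stable, and this holds if and only if $S$ is nice.*

**PROOF:** Use Theorem 5(iii) and Corollary 1 for one variable. For $n\ge2$, use Theorems 1 and 6, adding dummy variables. □

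## 6. FARKAS' LEMMA AND A WEAKEST CONSTRAINT QUALIFICATION

Let $A$ be a matrix with $m$ rows, and let $K$ be the minimal cone of the constraint $Ax\in S$. The vectors $\phi$ for which $Ax\in S$ implies $\phi x\ge0$ form the cone $A^t(K^+)$, see Borwein and Wolkowicz (1981b, Theorem 6). So the standard Farkas' lemma holds for $A$ exactly when

$$A^t(S^+)=A^t(K^+).\tag{16}$$

Condition (3) is not necessary for an individual matrix, since (16) always holds when $A$ is a single column from $\operatorname{ri}K$. (The necessity assertion in Corollary 2 of that paper is therefore too strong for faces which are not nice.) Pataki (2007, Theorem 1.1) showed that

$$A^t(S^+\cap K^\perp)=A^t(K^\perp)\tag{17}$$

is always necessary for (16), and is sufficient when $K$ is nice. We can now say exactly what this criterion requires of the cone.

**THEOREM 7:** *Conditions (16) and (17) are equivalent for all $m\times(n+1)$ matrices $A$ if and only if $S$ is $n$-nice.*

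**PROOF:** Let $U$ be the range of $A$, which meets $\operatorname{ri}K$. Suppose that (16) holds and $\kappa\in K^\perp$. Then $A^t\kappa=A^t\lambda$ for some $\lambda\in S^+$. This $\lambda$ vanishes on $U\cap\operatorname{ri}K$, hence on $K$. So (17) holds.

Now let $S$ be $n$-nice and assume (17). Theorem 2(ii), applied to $V=U\cap Y$, gives $K^+\subset S^++U^\perp+K^\perp$. Therefore

$$A^t(K^+)\subset A^t(S^+)+A^t(K^\perp)\subset A^t(S^+),$$

which proves (16).

If $S$ is not $n$-nice, take a face $K$ and a subspace $V$ violating Theorem 2(ii), and let $A$ be an $m\times(n+1)$ matrix with range $V$. Its minimal cone is $K$. Both sides of (17) are $\{0\}$, but (16) fails. □

Thus (17) is a weakest constraint qualification for all matrices with two columns precisely over the facially exposed cones. Over the cones of Theorem 4 with $n\ge2$, it is one for every matrix with $n$ columns, and fails to be sufficient for some matrix with $n+1$ columns.
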